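# Almost Global Formation Seeking from Distance Measurements for Universally Rigid Formations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider single-integrator agents that have to assume a prescribed shape, although they measure only the distances to their neighbors and exchange no messages. The distance constraints are nonconvex, and gradient feedback can be trapped in wrong shapes. We propose an extremum seeking feedback in which the agents oscillate at common frequencies and adapt the amplitudes, which act as additional space dimensions. Suppose that the target is universally rigid and infinitesimally rigid, the measurements are noise-free, the number of common frequencies is proportional to the number of agents, and two gains are sufficiently small for the given target. We prove that the agents then converge exactly to the target shape, up to a rigid motion or reflection, from almost every initial state of the agents and their controllers. If relative positions are measured, a time-periodic version of the feedback achieves this at an exponential rate.

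## 1. INTRODUCTION

Extremum seeking optimizes a measured quantity by perturbing a system periodically and observing the response. The perturbation usually serves as a probe for a gradient, so the closed loop inherits the local minima of a gradient method. In this paper, oscillations are also used to remove these minima.

Our starting point is the example of Dürr et al. [2013], in which mobile agents can measure distances but not their gradients. There the distances are only bounded from above. The problem is therefore convex, and it is solved by combining extremum seeking with a saddle point algorithm. Convexity is lost as soon as the agents also have to keep apart. The basic problem of this kind is to reach a formation with prescribed distances.

Consider $N$ agents
$$\dot X_i=u_i,\qquad X_i\in\mathbb R^n,\quad i=1,\dots,N, \tag{1}$$
an undirected graph with edge set $E$, and a target configuration $p=(p_1,\dots,p_N)$. For each neighbor $j$, agent $i$ is given $d_{ij}=|p_i-p_j|^2$ and measures $y_{ij}=|X_i-X_j|^2$. The goal is a feedback under which $X=(X_1,\dots,X_N)$ converges to a point of
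$$\mathcal T=\{x:\ |x_i-x_j|=|p_i-p_j|\ \text{for all pairs } i,j\}. \tag{2}$$

Most of the literature assumes that relative positions are measured. The gradient law for the squared distance errors then stabilizes infinitesimally rigid targets locally (see Krick et al. [2009]). Global convergence is a long-standing problem (see Oh et al. [2015]), and the cost has spurious local minima even for complete graphs (see Criscitiello et al. [2025]). Almost global results are known for special graphs. Chen et al. [2017] treat triangulated Laman graphs in the plane, whose edge lengths in general do not determine the shape. The work closest to ours is Park et al. [2018], where complete graphs are treated by adding virtual coordinates that the agents have to exchange. Feedback from distances alone was designed by Cao et al. [2011], Jiang et al. [2017] and Suttner and Sun [2018], without a global result for general formations.

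We solve the problem, for almost all initial states and sufficiently small gains, whenever the target is universally rigid and infinitesimally rigid. This class contains all complete graphs on spanning configurations, all nondegenerate lateration frameworks, and all generic universally rigid frameworks. Universally rigid configurations can be computed from their edge lengths by semidefinite programming (see So and Ye [2007], Zhu et al. [2010]), whereas the problem is NP-hard for general graphs (see Saxe [1979]). To our knowledge, no almost globally convergent feedback without message exchange was known for this class, even with relative position measurements.

Several ingredients are borrowed. Relaxing the dimension and then removing the extra coordinates is an established heuristic in distance geometry (see Crippen [1982], Fang and O'Leary [2012]). Reading relative positions from the Fourier coefficients of a squared distance is an idea of Jiang et al. [2017], and decaying probes are used in Yilmaz et al. [2024]. Our contribution is to realize the extra dimensions by physical oscillations, to show that the penalized relaxation has no spurious local minima for the above targets, and to prove almost global convergence of the closed loop itself rather than of an averaged system.

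Section 2 collects preliminaries. Section 3 contains the main results, Section 4 discusses an example, and Section 5 lists limitations and open questions.

## 2. PRELIMINARIES

### 2.1 Notation

The Euclidean norm of a vector and the Frobenius norm of a matrix are denoted by $|\cdot|$, and the corresponding inner product by a dot. The mean of a $2\pi$-periodic function is $\langle\cdot\rangle$. We write $\operatorname{sat}(v)=v/\sqrt{1+|v|^2}$ and $\operatorname{Sat}(F)=(\operatorname{sat}(F_1),\dots,\operatorname{sat}(F_N))$. A *second-order point* of a function is a critical point with positive semidefinite Hessian. "Almost every" refers to Lebesgue measure. Positive constants $c,C$ may change from line to line.

### 2.2 Rigidity

We use the following assumptions on the target.

- **A1** The graph is connected, and $p_1,\dots,p_N$ affinely span $\mathbb R^n$. Without loss of generality, $\sum_i p_i=0$.
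- **A2** (Infinitesimal rigidity) The kernel of the Jacobian of $x\mapsto(|x_i-x_j|^2)_{ij\in E}$ at $p$ is the tangent space of $\mathcal T$.
- **A3** (Universal rigidity) Every configuration, in any dimension, with the same edge lengths as $p$ has the same distances as $p$ between all pairs of points.

For generic $p$, A3 implies A2 (see Asimow and Roth [1978]). Both hold for lateration frameworks. In these, the first $n+1$ vertices are pairwise adjacent and affinely independent, and every later vertex has $n+1$ affinely independent earlier neighbors (see Zhu et al. [2010]). Hence $(n+1)N$ edges suffice.

Fix an integer $K$ and a number $\delta>0$. To agent $i$ we assign a matrix $Z_i=[\,x_i\ \ Y_i\,]$ with $x_i\in\mathbb R^n$ and $Y_i\in\mathbb R^{n\times2K}$, and we put $Z_{ij}=Z_i-Z_j$. The *lifted potential* is
$$W(Z)=\frac14\sum_{ij\in E}g_{ij}^2+\frac\delta2\sum_i|Y_i|^2,\qquad g_{ij}=|Z_{ij}|^2-d_{ij}. \tag{3}$$
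Its gradient with respect to $Z_i$ is
$$\nabla_iW=\sum_{j:\,ij\in E}g_{ij}Z_{ij}+\delta\,[\,0\ \ Y_i\,]. \tag{4}$$
We write $Z=(x,Y)$, $g=(g_{ij})_{ij\in E}$ and $\mathcal Z=\mathcal T\times\{0\}$.

**Lemma 1.** Let A1 and A2 hold. If $\operatorname{dist}(x,\mathcal T)$ is sufficiently small, then $\operatorname{dist}(x,\mathcal T)\le C|g(x,0)|$. If $\operatorname{dist}(Z,\mathcal Z)$ is sufficiently small, then, with constants depending on $\delta$,
$$c\operatorname{dist}(Z,\mathcal Z)^2\le W(Z)\le C\operatorname{dist}(Z,\mathcal Z)^2\le C'|\nabla W(Z)|^2. \tag{5}$$

*Proof.* Apply an isometry to $x$ such that the point of $\mathcal T$ nearest to $x$ is $p$. Then $v=x-p$ is normal to $\mathcal T$. The Jacobian $\mathcal R$ in A2 thus satisfies $|\mathcal Rv|\ge c|v|$, and the first claim follows from $g(x,0)=\mathcal Rv+O(|v|^2)$. Up to terms of third order in $(v,Y)$, both $W$ and $\frac12\nabla W\cdot(v,Y)$ equal $\frac14|\mathcal Rv|^2+\frac\delta2|Y|^2$. This gives (5). □

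### 2.3 Gradient Flows with Filtered Gradients

Both feedbacks in this paper lead to a system of the form
$$\dot Z=-\kappa a(t)\operatorname{Sat}(F),\qquad F=\nabla W(Z)+\Delta(Z,\xi,a(t)), \tag{6a}$$
$$\dot\xi=\Big(A(t)+\frac{\dot a(t)}{a(t)}J\Big)\xi+\kappa B(Z,a(t))\operatorname{Sat}(F), \tag{6b}$$
where $\kappa>0$ is a gain and $\xi$ is a filter error. With $\varrho=1+(\sum_{ij\in E}|Z_{ij}|^2)^{1/2}$, we require the following.

- **B1** $J$ is constant, $A$ is smooth and $2\pi$-periodic, and $\dot\xi=A(t)\xi$ is exponentially stable.
- **B2** $B$ and $\Delta$ are polynomials that depend on $Z$ only through the $Z_{ij}$. For $a\in[0,1]$ they satisfy $|B|\le C\varrho$ and $|\Delta|\le C|\xi|(\varrho+|\xi|)^2$.
- **B3** $a:[0,\infty)\to(0,1]$ is smooth and nonincreasing, $\int_0^\infty a\,dt=\infty$, and $\dot a/a\to0$.

Constant functions $a$ and $a(t)=(1+t)^{-1/2}$ satisfy B3.

**Lemma 2.** Let A1 and B1–B3 hold, and let $\delta>0$. There is a $\kappa_0>0$, independent of $a$ and of the initial state, such that the following holds for $\kappa\in(0,\kappa_0]$.

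1. Every solution of (6) converges to a point $(Z^*,0)$ with $\nabla W(Z^*)=0$.
2. For almost every initial state, $Z^*$ is a second-order point of $W$.
3. Let A2 hold as well. If $Z^*\in\mathcal Z$, then $|Z(t)-Z^*|\le C_0\exp(-c\kappa\int_0^ta\,ds)$, where only $C_0$ depends on the solution. If $a$ is constant, the set $\mathcal Z\times\{0\}$ is locally exponentially stable.

The proof is given in Appendix A.

## 3. MAIN RESULTS

### 3.1 Main Idea

Let
$$\phi(t)=\big(1,\ \sqrt2\cos t,\ \sqrt2\sin t,\ \dots,\ \sqrt2\cos Kt,\ \sqrt2\sin Kt\big)^\top, \tag{7}$$
so that $\langle\phi\phi^\top\rangle=I$. Suppose that agent $i$ moves along $X_i(t)=Z_i\phi(t)$, that is, it oscillates about the center $x_i$ with amplitudes $Y_i$. Then
$$\langle|X_i-X_j|^2\rangle=|x_i-x_j|^2+|Y_i-Y_j|^2=|Z_{ij}|^2. \tag{8}$$
In terms of mean-square distances, an oscillating formation in $\mathbb R^n$ is a formation at rest in dimension $n(2K+1)$.

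For instance, an agent cannot move from $(0,1)$ to $(0,-1)$ while keeping its distances to the points of the horizontal axis. However, the motion $(0,\cos\alpha+\sqrt2\sin\alpha\cos t)$ has the same mean-square distances to these points for every $\alpha$. As $\alpha$ runs from $0$ to $\pi$, the agent changes sides at no cost in the first term of (3). The second term of (3) then brings the agents to rest.

We first show that the second term creates no new traps if $\delta$ is small. We then implement the descent of $W$ from distance measurements.

### 3.2 Second-Order Points of the Lifted Potential

The number of common frequencies is chosen as follows.

- **D1** $2Kn\ge N$.

**Theorem 1.** Let A1 and D1 hold.

1. For every $\delta>0$, every second-order point of $W$ satisfies $|g|^2\le\delta|p|^2$.
2. If A2 and A3 hold as well, there is a $\delta_0>0$ such that for all $\delta\in(0,\delta_0]$ the set of second-order points of $W$ is $\mathcal Z$.

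*Proof.* We regard $x$ and $p$ as $N\times n$ matrices and $Y$ as an $N\times2Kn$ matrix, with one row per agent. Let $(x,Y)$ be a second-order point. Since $W$ is invariant under common translations of the $x_i$, we may assume $\mathbf 1^\top x=0$. The proof has three steps.

First, we derive an estimate from the unused dimensions. Let $M=\sum_{ij\in E}g_{ij}(e_i-e_j)(e_i-e_j)^\top$, where $e_i$ are the unit vectors of $\mathbb R^N$. By (4),
$$Mx=0,\qquad (M+\delta I)Y=0. \tag{9}$$
As $\mathbf 1^\top M=0$, we have $\mathbf 1^\top Y=0$. Hence $Y$ has rank at most $N-1$, and by D1 there is a unit vector $w$ with $Yw=0$. We now use the rank-deficiency argument of Burer and Monteiro [2005] and Journée et al. [2010]. For $v\in\mathbb R^N$,
$$W(x,Y+\tau vw^\top)=W(x,Y)+\tfrac{\tau^2}{2}\,v^\top(M+\delta I)v+O(\tau^4),$$
so that $M+\delta I\succeq0$. By (9), for every $n\times n$ matrix $S$,
$$|g|^2=\operatorname{tr}\big(x^\top Mx+Y^\top MY-p^\top Mp\big)=-\delta|Y|^2-\operatorname{tr}\big((p-xS)^\top M(p-xS)\big).$$
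Therefore
$$|g|^2+\delta|Y|^2\le\delta\,|p-xS|^2. \tag{10}$$
The choice $S=0$ proves the first claim.

Second, we use rotations. Take unit vectors $u\in\mathbb R^n$ and $w\in\mathbb R^{2Kn}$, and rotate all rows of $[\,x\ \ Y\,]$ by an angle $\tau$ in the plane spanned by $(u,0)$ and $(0,w)$. This leaves $g$ unchanged and replaces $Yw$ by $Yw\cos\tau+xu\sin\tau$. The second derivative of $W$ along this curve at $\tau=0$ is $\delta(|xu|^2-|Yw|^2)$. Hence
$$|xu|\ge|Yw|\quad\text{for all unit vectors } u,w. \tag{11}$$

Third, suppose that the second claim is false. The points of $\mathcal Z$ are global minimizers, so there are $\delta_k\to0$ and centered second-order points $(x^k,Y^k)\notin\mathcal Z$ with errors $g^k$. By (10), $g^k\to0$. Since the graph is connected, the sequence is bounded, and we may assume that it converges to some $(x,Y)$. The limit is centered and has the edge lengths of $p$. Thus A3 yields
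$$xx^\top+YY^\top=pp^\top. \tag{12}$$
If $x$ had rank less than $n$, then (11), which passes to the limit, would give $Y=0$. This would contradict (12), because $p$ has rank $n$. So $x$ has rank $n$, and by (12) it has the same range as $p$. Write $p=xS$. Then (10) gives $|Y^k|\le|p-x^kS|\to0$. Consequently $Y=0$ and $x\in\mathcal T$.

The point of $\mathcal T$ nearest to $x^k$ is centered, so it equals $pO_k$ with an orthogonal matrix $O_k$. For large $k$, Lemma 1 gives
$$|p-x^kO_k^\top|\le C|g(x^k,0)|\le C\big(|g^k|+|Y^k|^2\big),$$
with $C$ independent of $k$. Inserting this into (10), we obtain
$$|g^k|^2+\delta_k|Y^k|^2\le C\delta_k\big(|g^k|^2+|Y^k|^4\big).$$
Since $\delta_k\to0$ and $Y^k\to0$, this forces $g^k=0$ and $Y^k=0$ for large $k$. By A3, $(x^k,Y^k)\in\mathcal Z$, which is a contradiction. □

### 3.3 Formation Seeking from Distance Measurements

To obtain directions from distances, each agent adds a probe
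$$s_i(t)=\sqrt2\,R_i\big(\sin(\nu_{i1}t+\varphi_{i1}),\dots,\sin(\nu_{in}t+\varphi_{in})\big)^\top. \tag{13}$$
The orthogonal matrix $R_i$ describes the agent's own coordinate frame. It is arbitrary, and so are the phases.

- **D2** The $\nu_{ik}$ are positive odd multiples of $\Omega=3K+1$. For each edge $ij$, the $2n$ frequencies of agents $i$ and $j$ are distinct.

The feedback will be such that
$$X_i=Z_i\phi(t)+a(t)s_i(t). \tag{14}$$
The measurement then reads
$$y_{ij}-2na^2=|Z_{ij}\phi|^2+2a\,(s_i-s_j)^\top Z_{ij}\phi+a^2\big(|s_i-s_j|^2-2n\big). \tag{15}$$
Let $\bar\nu$ be the largest probe frequency. For frozen $Z$ and $a$, the three terms in (15) are trigonometric polynomials with frequencies, respectively, in

- $\{0,\dots,2K\}$,
- $\{\nu+k:\ \nu\in\{\Omega,3\Omega,\dots,\bar\nu\},\ |k|\le K\}$,
- $\{2\Omega,4\Omega,\dots,2\bar\nu\}$.

These sets are disjoint. Let $\chi_0,\chi_1,\chi_2$ be the vectors of orthonormal trigonometric functions with these frequencies, where the first entry of $\chi_0$ is the constant $1$. Put $\chi=(\chi_0,\chi_1,\chi_2)$ and $\Lambda=\operatorname{diag}(I,aI,a^2I)$. Then (15) becomes
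$$y_{ij}-2na^2=\chi(t)^\top\Lambda\,\Theta_{ij}(Z), \tag{16}$$
where $\Theta_{ij}$ is a polynomial of degree at most two in $Z_{ij}$ that depends neither on $t$ nor on $a$.

Agent $i$ estimates $\Theta_{ij}$ by a filter with state $\theta_{ij}=(\theta_{ij}^0,\theta_{ij}^1,\theta_{ij}^2)$:
$$\dot\theta_{ij}=\Lambda^{-1}\chi\,\big(y_{ij}-2na^2-\chi^\top\Lambda\theta_{ij}\big). \tag{17}$$
From the filter state it forms
$$\hat r_{ij}=\text{first entry of }\theta_{ij}^0,\qquad \hat Z_{ij}=\tfrac12\big\langle(\chi_1^\top\theta_{ij}^1)\,s_i\phi^\top\big\rangle. \tag{18}$$
The mean is taken with $\theta_{ij}$ frozen, so both quantities are fixed linear functions of $\theta_{ij}$. The feedback is
$$F_i=\sum_{j:\,ij\in E}(\hat r_{ij}-d_{ij})\hat Z_{ij}+\delta\,[\,0\ \ Y_i\,], \tag{19a}$$
$$\dot Y_i=\text{last } 2K \text{ columns of } -\kappa a\operatorname{sat}(F_i), \tag{19b}$$
$$u_i=-\kappa a\operatorname{sat}(F_i)\,\phi+[\,0\ \ Y_i\,]\,\dot\phi+\tfrac{d}{dt}(as_i). \tag{19c}$$
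The controller state of agent $i$ consists of $Y_i$ and the $\theta_{ij}$. The agent uses neither its own position nor any state of another controller. The equations keep their form if $Y_i$, $s_i$ and $u_i$ are multiplied by an orthogonal matrix, so each agent can work in its own frame.

**Theorem 2.** Consider (1) with the feedback (17)–(19), and let A1–A3, B3, D1 and D2 hold. For every $\delta\in(0,\delta_0]$, with $\delta_0$ from Theorem 1, there is a $\kappa_0>0$ such that the following holds for all $\kappa\in(0,\kappa_0]$. For almost every initial state $(X(0),Y(0),\theta(0))$ there are $x^*\in\mathcal T$ and $C_0$ with
$$|X_i(t)-x_i^*|\le\sqrt{2n}\,a(t)+C_0\exp\Big(-c\kappa\int_0^ta\,ds\Big),\qquad i=1,\dots,N. \tag{20}$$
In particular, $X(t)\to x^*$ if $a(t)\to0$. If $a$ is constant, the feedback is periodic and the centers $x_i$ converge exponentially to $x_i^*$.

*Proof.* We bring the closed loop into the form (6) and apply Lemma 2.

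First, define the center by $x_i=X_i-[\,0\ \ Y_i\,]\phi-as_i$. Then (14) holds, and (1) and (19) give $\dot Z_i=-\kappa a\operatorname{sat}(F_i)$.

Second, we check that the estimates are exact if $\theta_{ij}=\Theta_{ij}(Z)$. In this case $\hat r_{ij}=\langle|Z_{ij}\phi|^2\rangle=|Z_{ij}|^2$ and
$$\hat Z_{ij}=\big\langle s_i(s_i-s_j)^\top Z_{ij}\,\phi\phi^\top\big\rangle.$$
By D2, the matrix $s_i(s_i-s_j)^\top-I$ contains only frequencies of size at least $2\Omega$, whereas those of $\phi\phi^\top$ are at most $2K$. Thus $\hat Z_{ij}=Z_{ij}$, and $F=\nabla W(Z)$ by (4).

Third, introduce the scaled errors $\xi_{ij}=a^{-1}\Lambda(\theta_{ij}-\Theta_{ij}(Z))$. Identity (16) holds at every time with the current value of $Z$. Together with (17) it yields
$$\dot\xi_{ij}=-\chi\chi^\top\xi_{ij}+\frac{\dot a}{a}\operatorname{diag}(-I,0,I)\,\xi_{ij}+\kappa\Lambda\,\frac{\partial\Theta_{ij}}{\partial Z}\operatorname{Sat}(F).$$
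This is (6b), with $|B|\le C\varrho$. The error $\hat r_{ij}-|Z_{ij}|^2$ is $a$ times an entry of $\xi_{ij}$, and $\hat Z_{ij}-Z_{ij}$ is a fixed linear function of $\xi_{ij}$. Hence $\Delta=F-\nabla W$ satisfies B2.

Along $\dot\xi=-\chi\chi^\top\xi$ we have $\frac{d}{dt}|\xi|^2=-2(\chi^\top\xi)^2$. If $|\xi|$ does not decrease over a period, then $\xi$ is constant and orthogonal to all $\chi(t)$, so $\xi=0$. The monodromy matrix therefore has spectral norm less than one, and B1 holds.

The change of variables $(X,Y,\theta)\mapsto(Z,\xi)$ at $t=0$ is a diffeomorphism and preserves null sets. By Lemma 2, for almost every initial state $Z(t)$ converges to a second-order point. By Theorem 1, this point has the form $(x^*,0)$ with $x^*\in\mathcal T$. Estimate (20) follows from (14), the bound $|s_i|\le\sqrt{2n}$ and the third part of Lemma 2. □

**Remark 1.** Without A2 and A3, the same proof applies with any $\delta>0$ and with the first part of Theorem 1 in place of the second. For almost every initial state, the motions $Z_i(t)\phi(t)$ then approach periodic motions whose mean-square distances satisfy $|g|^2\le\delta|p|^2$.

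### 3.4 Formation Seeking from Relative Positions

If agent $i$ measures $X_i-X_j$ in its own frame, no probes are needed. In (19) we set $s_i=0$ and $a=1$, and we replace (17) and (18) by
$$\dot\theta_{ij}=(X_i-X_j-\theta_{ij}\phi)\,\phi^\top,\qquad \hat Z_{ij}=\theta_{ij},\qquad \hat r_{ij}=|\theta_{ij}|^2, \tag{21}$$
where $\theta_{ij}\in\mathbb R^{n\times(2K+1)}$.

**Theorem 3.** Consider (1) with the periodic feedback (19), (21), and let A1–A3 and D1 hold. For every $\delta\in(0,\delta_0]$ there is a $\kappa_0>0$ such that the following holds for all $\kappa\in(0,\kappa_0]$. The set
$$\{X\in\mathcal T,\ Y=0,\ \theta_{ij}=[\,X_i-X_j\ \ 0\,]\ \text{for all neighbors } i,j\}$$
is locally exponentially stable. For almost every initial state, $X(t)$ converges exponentially to a point of $\mathcal T$.

*Proof.* As before, $X_i=Z_i\phi$ and $\dot Z_i=-\kappa\operatorname{sat}(F_i)$. The errors $\xi_{ij}=\theta_{ij}-Z_{ij}$ satisfy
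$$\dot\xi_{ij}=-\xi_{ij}\phi\phi^\top+\kappa\big(\operatorname{sat}(F_i)-\operatorname{sat}(F_j)\big).$$
This is (6b) with $J=0$ and constant $B$, and B1 follows as in the previous proof. Moreover,
$$\Delta_i=\sum_{j:\,ij\in E}\Big[\big(|Z_{ij}+\xi_{ij}|^2-d_{ij}\big)(Z_{ij}+\xi_{ij})-g_{ij}Z_{ij}\Big]$$
satisfies B2. The claims follow from Lemma 2 and Theorem 1. □

**Remark 2.** The word "almost" cannot be dropped in Theorem 3. The set $\mathcal T$ has two components, which are mirror images of each other. Their basins are open, nonempty and disjoint, so they cannot cover the connected state space.

## 4. FORMATION EXAMPLE

Consider five agents in the plane, with all edges present except the one between agents 4 and 5. The target is
$$p_1=(-1,0),\quad p_2=(1,0),\quad p_3=(0,h),\quad p_4=(0,2),\quad p_5=(0,-1).$$
For small $h\ne0$, this is a lateration framework and A1–A3 hold after centering. We denote the corresponding potential (3) by $W^h$.

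Let $q$ be obtained from the configuration with $h=0$ by moving the fifth point to $(0,1)$. It has the same edge lengths as that configuration, but a different shape. It is infinitesimally rigid, as one sees by starting from the triangle $1,2,4$, attaching vertex 3 to 1 and 4, and attaching vertex 5 to 1 and 2.

Fix $\delta$, and consider a thin tube around the set of points $(x,0)$ with $x$ congruent to $q$. By Lemma 1, $W^0$ is bounded away from zero on the boundary of the tube. Furthermore, $W^0(q,0)=0$, and $W^h\to W^0$ uniformly on the tube. For small $h\neq0$, the value $W^h(q,0)$ is thus below all boundary values, and $W^h$ has a local minimum of the wrong shape inside the tube.

This has two consequences. First, the argument also applies with $Y$ frozen at zero. The usual gradient law therefore fails on an open set of initial positions for this target. Second, $\delta_0$ in Theorem 1 necessarily depends on the target, since it tends to zero as $h\to0$.

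For fixed $h\neq0$, Theorem 2 applies with $K=2$, $\Omega=7$ and the probe frequencies $7,21,\dots,105$. Agents 4 and 5 can share their frequencies because they are not neighbors. For sufficiently small $\delta$ and $\kappa$, and $a(t)=(1+t)^{-1/2}$, the agents reach the correct shape from almost every initial state. This includes almost all states in which agent 5 starts on the wrong side.

## 5. SUMMARY AND OUTLOOK

We used oscillations to give a formation additional dimensions. For universally rigid and infinitesimally rigid targets, and sufficiently small gains, the resulting feedback converges to the target shape from almost every initial state, using distance measurements only.

The result has limitations. The initial controller states have to be generic, which can be arranged by drawing them at random. The gains depend on the target, the controller order grows polynomially with $N$, and we give no bound on the length of the transient. The agents share a clock, and collisions are not prevented. If the probes decay, the gains in (17) grow, so exact convergence relies on noise-free measurements.

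It remains open whether a number of common frequencies independent of $N$ suffices. Another question is which targets can be reached that are globally rigid but not universally rigid.

## Appendix A. PROOF OF LEMMA 2

In this appendix, $c$ and $C$ do not depend on $\kappa\le1$, on $a$, or on the solution. Since $\dot Z$ is bounded, $Z$ grows at most linearly, and (6b) is then a linear equation with locally bounded forcing. Solutions thus exist on $[0,\infty)$, and the map from the state at time $0$ to the state at any time $T$ is a diffeomorphism.

*Filter estimate.* Let $\Phi$ be the transition matrix of $A$, and put $U(t,\xi)=\int_t^\infty|\Phi(s,t)\xi|^2ds$. By B1, $c|\xi|^2\le U\le C|\xi|^2$, and the derivative of $U$ along $\dot\xi=A\xi$ is $-|\xi|^2$. Since $\dot a/a\to0$, there is a time $t_0$, equal to zero if $a$ is constant, such that
$$\dot\xi=\Big(A+\frac{\dot a}{a}J\Big)\xi+w\quad\Longrightarrow\quad\dot U\le-\tfrac12|\xi|^2+C|w|^2,\qquad t\ge t_0. \tag{A.1}$$

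*Boundedness.* In (6b) we have $|w|\le C\kappa\varrho$. Moreover, $\varrho(s)\le C\varrho(t)(1+t-s)$ for $s\le t$, because $\dot Z$ is bounded. Integrating (A.1) gives
$$U(t)\le e^{-c(t-t_0)}U(t_0)+C\kappa^2\varrho(t)^2.$$
Together with B2, this shows that for all large $t$,
$$|\xi|\le C\kappa\varrho,\qquad|\Delta|\le C\kappa\varrho^3. \tag{A.2}$$

Let $\tilde Z_i=Z_i-\frac1N\sum_jZ_j$, and define $\tilde Y_i$ likewise. Connectivity gives $|\tilde Z|\le C\varrho$, and by (4),
$$\nabla W\cdot\tilde Z=\sum_{ij\in E}g_{ij}|Z_{ij}|^2+\delta|\tilde Y|^2\ge c\varrho^4-C.$$
Hence $\varrho^3\le C(1+|\nabla W|)$. We also have $\sum_i\nabla_iW=\delta[\,0\ \ \sum_iY_i\,]$. It follows that $W$ is bounded on every set on which $\nabla W$ is bounded.

For all vectors $v,e$ one has $v\cdot\operatorname{sat}(v+e)\ge|v|-2|e|-1$. For small $\kappa$ and large $t$, (A.2) therefore yields
$$\dot W\le-\kappa a\big(|\nabla W|-C\kappa\varrho^3-N\big)\le-\kappa a\big(\tfrac12|\nabla W|-C\big).$$
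So there is a constant $W_0\ge1$ such that $\dot W\le-\kappa a$ whenever $W\ge W_0$ and $t$ is large. Since $\int_0^\infty a\,dt=\infty$, the solution eventually satisfies $W\le W_0$. For small $\kappa$, it then stays by (A.2) in
$$\mathcal B=\{W\le W_0,\ |\xi|\le1\}.$$
This set is compact modulo common translations of the $x_i$, which leave (6) invariant.

*Convergence.* On $\mathcal B$ we have $|\Delta|\le C|\xi|$, $|B|\le C$, and $\operatorname{sat}(F_i)=\gamma_iF_i$ with $c\le\gamma_i\le1$. Thus, for $t\ge t_0$,
$$\dot W\le-\kappa a\big(c|\nabla W|^2-C|\xi|^2\big),\qquad \dot U\le-\tfrac12|\xi|^2+C\kappa^2\big(|\nabla W|^2+|\xi|^2\big). \tag{A.3}$$
Let $V=W+\mu\kappa aU$. We choose first $\mu$ large and then $\kappa_0$ small. Since $\dot a\le0$, we obtain
$$\dot V\le-c\kappa a\big(|\nabla W|^2+|\xi|^2\big). \tag{A.4}$$
Hence $V$ decreases to a limit $V_\infty$.

We claim that $aU\to0$. This is clear if $a\to0$. Otherwise, (A.4) shows that $\xi$ is square integrable, and $\xi\to0$ because $\dot\xi$ is bounded. Consequently, $W\to V_\infty$.

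We now use the inequality of Łojasiewicz [1965] in the following form. For a polynomial $W$, a compact set and a value $V_\infty$, there are $\beta\in[\frac12,1)$ and $C_1$ such that $|W-V_\infty|^\beta\le C_1|\nabla W|$ at all points of the set where $W$ is sufficiently close to $V_\infty$. As $|\xi|\le1$, it follows for large $t$ that
$$(V-V_\infty)^\beta\le C_2\big(|\nabla W|+|\xi|\big).$$
On $\mathcal B$ we also have $|\dot Z|\le C\kappa a(|\nabla W|+|\xi|)$. As long as $V>V_\infty$, (A.4) therefore gives
$$|\dot Z|\le-C_3\frac{d}{dt}(V-V_\infty)^{1-\beta}. \tag{A.5}$$
Here $\beta,C_1,C_2,C_3$ may depend on the solution. If $V$ reaches $V_\infty$ in finite time, then $\nabla W=0$ and $\xi=0$ from then on, by (A.4).

In both cases $Z$ converges to some $Z^*$. By (A.4), $a|\nabla W|^2$ is integrable while $a$ is not, so $\nabla W(Z^*)=0$. The second inequality in (A.3) then gives $\xi\to0$. This proves the first claim.

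*Avoidance of saddle points.* Let $Z^*$ be a critical point with $W(Z^*)\le W_0$ whose Hessian $H$ has a negative eigenvalue, with eigenvector $v$. Let $\ell>0$ be the smallest modulus of a nonzero eigenvalue of $H$, and let $\Pi$ be the orthogonal projection onto $\ker H$. For $r\le1$, put
$$\mathcal N=\{|Z-Z^*|\le r,\ |\xi|\le r\}.$$

Consider two solutions that stay in $\mathcal N$ for all $t\ge T$, where $T\geq t_0$. Let $(\zeta,\eta)$ be their difference. For every $a$, the function $\operatorname{Sat}(F)$ vanishes at $(Z^*,0)$, and its derivative with respect to $Z$ at that point is $H$. Its first and second derivatives are bounded on $\mathcal N$, uniformly in $Z^*$ and $a$. Therefore
$$\dot\zeta=-\kappa a\,(H\zeta+e),\qquad |e|\le C\big(|\eta|+r|\zeta|\big),$$
and $\eta$ satisfies the equation in (A.1) with $|w|\le C\kappa(|H\zeta|+|\eta|+r|\zeta|)$. Define
$$Q=\tfrac12\,\zeta\cdot H\zeta+\tfrac{\ell}{8}|\Pi\zeta|^2+\mu\kappa a\,U(t,\eta).$$
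Since $\Pi\zeta\cdot H\zeta=0$, Young's inequality and (A.1) give
$$\frac{\dot Q}{\kappa a}\le-\tfrac12|H\zeta|^2+\tfrac{\ell^2}{32}|\Pi\zeta|^2+|e|^2+\mu\big(-\tfrac12|\eta|^2+C|w|^2\big).$$
For $\mu$ large and $\kappa_0$ small, both chosen independently of $Z^*$, this implies
$$\frac{\dot Q}{\kappa a}\le-\tfrac14|H\zeta|^2+\tfrac{\ell^2}{32}|\Pi\zeta|^2+Cr^2|\zeta|^2. \tag{A.6}$$

Suppose that $Q\le0$. From $|\zeta\cdot H\zeta|\le|H\zeta|^2/\ell$ we obtain
$$|\Pi\zeta|^2\le\frac{4}{\ell^2}|H\zeta|^2,\qquad|\zeta|^2\le\frac{5}{\ell^2}|H\zeta|^2,\qquad-Q\le\frac{1}{2\ell}|H\zeta|^2.$$
Choose $r=r(Z^*)$ such that $5Cr^2\le\ell^2/16$. Then (A.6) yields
$$\dot Q\le-\frac{\kappa a}{16}|H\zeta|^2\le\frac{\kappa a\ell}{8}\,Q.$$
If $Q(T)<0$, it follows that $Q\to-\infty$, which is impossible because both solutions stay in $\mathcal N$.

Now let $\mathcal S(Z^*,T)$ be the closed set of states at time $T$ whose solutions stay in $\mathcal N$. If two of its points differed by a nonzero multiple of $(v,0)$, we would have $Q(T)<0$. So $\mathcal S(Z^*,T)$ meets each line parallel to $(v,0)$ in at most one point, and it is a null set by Fubini's theorem.

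We conclude with the covering argument of Lee et al. [2019]. Countably many of the open balls $|Z-Z^*|<r(Z^*)$ cover all critical points in $\{W\le W_0\}$ that are not second-order points. A solution converging to such a point passes through one of the corresponding sets $\mathcal S(Z^*,T)$ at some integer time $T\ge t_0$. Its initial state thus lies in a countable union of diffeomorphic images of null sets. This proves the second claim.

*Rate.* Let A2 hold. Near $\mathcal Z\times\{0\}$, (5) gives $V\le C(|\nabla W|^2+|\xi|^2)$, and (A.4) yields $\dot V\le-c\kappa aV$. If $Z^*\in\mathcal Z$, then $V_\infty=0$ and (A.5) holds with $\beta=\frac12$. Hence $|Z(t)-Z^*|\le C\sqrt{V(t)}$ for large $t$, which gives the stated rate. If $a$ is constant, then $t_0=0$, and by (5) the function $V$ is locally bounded above and below by positive multiples of $\operatorname{dist}(Z,\mathcal Z)^2+|\xi|^2$. Local exponential stability follows. □
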